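\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\N}{\mathscr{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[A short proof for Leader-Follower dynamics]{A short proof of asymptotic stability for Leader-Follower dynamics on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Leader-Follower model, leaders are drawn toward the target of their group and followers toward neighboring leaders. Li proved asymptotic stability for a group whose social and opinion graphs are undirected, provided that the social graph is eventually constant and the outside attraction is summable over time.

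We derive both of these stability theorems from one inequality, which by convexity needs checking only on vectors of zeros and ones. The social graph may change forever, leaders need no summability assumption, and the opinions travel a finite total distance. We also reprove Li's criterion for consensus among leaders. Li's formula for the limit of the followers is false as stated; we give a counterexample and a corrected version.
\end{abstract}

\maketitle

\section{Introduction}
The Leader-Follower model of Zhao et al.~\cite{Zhao} adds agents with target opinions to the Hegselmann-Krause model~\cite{HK}. We study the extension due to Li~\cite{Li}. A finite population is divided into leader groups $L_1,\ldots,L_m$, with targets $g_1,\ldots,g_m\in\mathbb{R}^d$, and a follower group $F$. Write $[n]=\{1,\ldots,n\}$ and
$$\begin{array}{rcl}
x_i(t)&=&\hbox{opinion of agent $i$ at time $t$, a point of $\mathbb{R}^d$},\\[2pt]
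\epsilon_i&=&\hbox{confidence threshold of agent $i$, a positive number},\\[2pt]
\N_i^S(t)&=&\hbox{set of social neighbors $j\in S$ of $i$ with $\norm{x_i(t)-x_j(t)}\leq\epsilon_i$},\\[2pt]
\bar x_i^S(t)&=&\hbox{average of $x_j(t)$ over $j\in\N_i^S(t)$}.
\end{array}$$
A leader group $L$ with target $g$ evolves by
\begin{equation}\label{leader}
x_i(t+1)=\alpha_i(t)\,\bar x_i^L(t)+(1-\alpha_i(t))\,g,\quad i\in L,
\end{equation}
and the followers evolve by
\begin{equation}\label{follower}
x_i(t+1)=\Big(1-\sum_{k=1}^m\beta_i^k(t)\Big)\bar x_i^F(t)+\sum_{k=1}^m\beta_i^k(t)\,\bar x_i^{L_k}(t),\quad i\in F.
\end{equation}
The \emph{degrees} $\alpha_i(t)$ and $\beta_i^k(t)$ lie in $[0,1]$. When $\N_i^{L_k}(t)$ is empty, $\beta_i^k(t)=0$ and the corresponding term is omitted. As is implicit in~\cite{Li}, each agent is its own neighbor and $\sum_k\beta_i^k(t)\leq1$. Every update is thus a convex combination, so all opinions stay in the convex hull of the initial opinions and the targets. The data may be random, since our arguments apply to each realization.

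The \emph{profile} on a group $S$ at time $t$ is the graph on $S$ with an edge from $i$ to each $j\in\N_i^S(t)$. It is the intersection of the social graph and the opinion graph, and it is undirected if they both are. \emph{Asymptotic stability} means that every opinion in the group converges.

Most of~\cite{Li} is devoted to two stability theorems. Each is proved with a truncated quadratic energy, Cheeger's inequality and an argument that the components of the profile stop interacting. Other routes are available from the theory of averaging on undirected graphs, where convergence is classical~\cite{Lorenz,Moreau}.
\begin{itemize}
\item One can pass to the edges that occur infinitely often and follow the spread of influence along them over long time intervals, as in the discrete-time part of~\cite{HT}. Proskurnikov, Calafiore and Cao~\cite[Theorem~3]{PCC} extend convergence to averaging \emph{inequalities} and apply it to agents attracted by a fixed opinion. Their theorem contains the convergence assertion of Lemma~\ref{lem:length}, and we owe to them the idea of working with inequalities.
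\item One can sort the opinions and weight them geometrically. Chazelle~\cite{Ch11,Ch18} bounds the total motion of an averaging system with such weights, through a scheme of credit transfers. Bolouki and Malham\'e~\cite{BM} and Touri and Langbort~\cite{TL} estimate such sums through flows across cuts. In~\cite{TL} this gives convergence of the sorted vector, and a further argument recovers the individual opinions.
\end{itemize}
Our potential is of the second kind, and the count of small entries in its analysis also appears in~\cite[proof of Theorem~2.1]{Ch18}. The simplification, which we have not seen elsewhere, is to use the \emph{convexity} of the potential. The standard decomposition into level sets, familiar from the Lov\'asz extension~\cite{Lovasz}, then reduces the whole estimate to vectors of zeros and ones, where it is a geometric sum. The resulting inequality concerns a single time step and bounds the displacement of every agent, so convergence follows by telescoping. We need no spectral estimate, graph of recurring edges, induction on agents or flow estimate, and no result from the works above is used in the proofs.

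\section{Main results}
The four theorems are numbered as their counterparts in~\cite{Li}. The substantial ones are Theorems~\ref{thm:L} and~\ref{thm:F}. The first theorem is unchanged and allows arbitrary directed graphs.

\begin{theorem}\label{thm:target}
If $\liminf_{t\to\infty}\max_{i\in L}\alpha_i(t)<1$, then $x_i(t)\to g$ for all $i\in L$.
\end{theorem}

For stability of a leader group, Li assumes undirected social and opinion graphs, an eventually constant social graph, and $\sum_t(1/\min_i\alpha_i(t)-1)<\infty$. The last two assumptions are unnecessary. The first cannot simply be deleted, because Hegselmann-Krause dynamics with unequal thresholds need not converge~\cite{ET}.

\begin{theorem}\label{thm:L}
Assume that the profile on $L$ is undirected at all times. Then, for any degrees $\alpha_i(t)\in[0,1]$,
$$\sum_{t\geq0}\norm{x_i(t+1)-x_i(t)}<\infty\quad\hbox{for all }i\in L.$$
In particular, asymptotic stability holds in~\eqref{leader}.
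\end{theorem}

Theorem~3 of~\cite{Li} asserts, under hypotheses that imply those below, that each follower $i$ converges to the point $h_i$ defined below. This can fail when $h_i$ depends on $i$, as we show in Section~\ref{sec:F}. The proof in~\cite{Li} treats the $h_i$ as a single point, and we recover that case. Note that a constant degree $\beta_i^k>0$ entails that $i$ has a neighbor in $L_k$ at all times.

\begin{theorem}\label{thm:hull}
Assume that every leader group satisfies the condition of Theorem~\ref{thm:target}, that $\beta_i^k(t)=\beta_i^k$ does not depend on $t$, and that $b_i=\sum_k\beta_i^k>0$ for all $i\in F$. Let $h_i=\sum_k\beta_i^kg_k/b_i$, and let $K$ be the convex hull of $\{h_i:i\in F\}$. Then every leader converges to its target, and
$$\dist(x_i(t),K)\to0\quad\hbox{for all }i\in F.$$
In particular, if all $h_i$ equal $h$, then every follower converges to $h$.
\end{theorem}

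For stability of the followers we keep Li's summability condition and drop the assumption that the social graph is eventually constant. Nothing is required of the graphs or degrees within the leader groups.

\begin{theorem}\label{thm:F}
Assume that the profile on $F$ is undirected at all times and that $\sum_{t\geq0}\max_{i\in F,\,k\in[m]}\beta_i^k(t)<\infty$. Then
$$\sum_{t\geq0}\norm{x_i(t+1)-x_i(t)}<\infty\quad\hbox{for all }i\in F.$$
In particular, asymptotic stability holds in~\eqref{follower}.
\end{theorem}

\section{The leader group model}
We begin with consensus, where the argument is that of~\cite{Li} without the martingale theorem.

\begin{proof}[\bf Proof of Theorem~\ref{thm:target}]
By~\eqref{leader}, each step multiplies $\max_{i\in L}\norm{x_i(t)-g}$ by at most $\max_{i\in L}\alpha_i(t)$. These factors never exceed $1$, and infinitely many of them lie below a fixed number smaller than $1$. Their product is therefore $0$.
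\end{proof}

Next comes the inequality behind both stability theorems. Given an undirected graph on $[n]$ with a loop at each vertex, its \emph{averaging matrix} $A$ is defined by letting $(Au)_i$ be the average of $u_j$ over the neighbors $j$ of $i$. Inequalities between vectors are entrywise, and $\one=(1,\ldots,1)'$. For $u\in\mathbb{R}^n$ with sorted entries $u_{(1)}\leq\cdots\leq u_{(n)}$, put
$$\Phi(u)=\sum_{j=1}^n n^j u_{(j)}=\max_{\pi}\sum_{i=1}^n n^{\pi(i)}u_i,$$
where $\pi$ runs over the permutations of $[n]$. The two expressions agree by the rearrangement inequality. The second shows that $\Phi$ is sublinear, that is, convex and positively homogeneous.

\begin{lemma}\label{lem:step}
If $A$ is an averaging matrix and $u\geq0$, then
\begin{equation}\label{key}
\Phi(Au)+\norm{Au-u}_\infty\leq\Phi(u).
\end{equation}
\end{lemma}

\begin{proof}
Label the vertices so that $u_1\leq\cdots\leq u_n$, and set $u_0=0$. Then $u=\sum_{k=1}^n(u_k-u_{k-1})\chi_k$, where $\chi_k$ is the indicator vector of $\{k,\ldots,n\}$ and the coefficients are nonnegative. The left side of~\eqref{key} is sublinear in $u$, while the right side is linear on nondecreasing vectors. So it suffices to treat $u=\chi_k$.

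If no edge joins $\{k,\ldots,n\}$ to $[k-1]$, then $A\chi_k=\chi_k$ and~\eqref{key} is an equality. Otherwise at least $k$ vertices have a neighbor in $[k-1]$: the vertices of $[k-1]$ themselves, and the other end of such an edge. Hence $A\chi_k$, whose entries lie in $[0,1]$, has at least $k$ entries not exceeding $1-1/n$. It follows that
$$\Phi(A\chi_k)\leq\Big(1-\frac1n\Big)\sum_{j\leq k}n^j+\sum_{j>k}n^j=n^k-1+\sum_{j>k}n^j=\Phi(\chi_k)-1.$$
Since $\norm{A\chi_k-\chi_k}_\infty\leq1$, this proves~\eqref{key}.
\end{proof}

\begin{lemma}\label{lem:length}
If $A(t)$ are averaging matrices, $u(t)\geq0$ and $u(t+1)\leq A(t)u(t)$ for all $t\geq0$, then $\sum_{t\geq0}\norm{u(t+1)-u(t)}_\infty\leq\Phi(u(0))$. In particular, $u(t)$ converges.
\end{lemma}

\begin{proof}
All weights in $\Phi$ are at least $1$. Using a permutation that attains $\Phi(v)$, we see that $v\leq w$ implies $\Phi(v)+\norm{w-v}_\infty\leq\Phi(w)$. Take $v=u(t+1)$ and $w=A(t)u(t)$, add~\eqref{key} and use the triangle inequality to get
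$$\norm{u(t+1)-u(t)}_\infty\leq\Phi(u(t))-\Phi(u(t+1)).$$
The right side telescopes, and $\Phi(u(t))\geq0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:L}]
Let $A(t)$ be the averaging matrix of the profile on $L$. Fix one of the $d$ coordinates and let $y_i(t)$ be that coordinate of $x_i(t)-g$. Then $y_i(t+1)=\alpha_i(t)\,(A(t)y(t))_i$. Since $0\leq\alpha_i(t)\leq1$, the positive and negative parts of $y=y^+-y^-$ satisfy
$$0\leq y^\pm(t+1)\leq A(t)\,y^\pm(t).$$
Apply Lemma~\ref{lem:length} to both, and sum over the coordinates.
\end{proof}

\section{The follower group model}\label{sec:F}
We first show that a follower need not converge to its own point $h_i$. Let $d=1$, let the social graph be complete and let all thresholds be $3$. Take two leader groups, each consisting of one agent with $\alpha_i(t)=0$ who starts at its target, where $g_1=1$ and $g_2=-1$. Take two followers with
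$$(\beta_1^1,\beta_1^2)=(1/2,0),\quad(\beta_2^1,\beta_2^2)=(0,1/2),\quad x_1(0)=1/2,\quad x_2(0)=-1/2.$$
All opinions and targets lie in the open ball of radius $3$ about $g_1$, and every hypothesis of~\cite[Theorem~3]{Li} holds. The average of the followers is $0$, so by~\eqref{follower} they stay at $\pm1/2$ forever. Yet $h_1=1$ and $h_2=-1$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:hull}]
The leaders converge to their targets by Theorem~\ref{thm:target}. Hence~\eqref{follower} reads
$$x_i(t+1)=(1-b_i)\,\bar x_i^F(t)+b_ih_i+o(1).$$
The function $\dist(\cdot,K)$ is convex, is $1$-Lipschitz and vanishes at $h_i$. So the bounded sequence $D_t=\max_{i\in F}\dist(x_i(t),K)$ satisfies $D_{t+1}\leq(1-\min_ib_i)D_t+o(1)$. Taking upper limits gives $\limsup_tD_t=0$.
\end{proof}

For stability, we absorb the pull of the leaders by adding to each opinion a bound on all the pull still to come.

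\begin{proof}[\bf Proof of Theorem~\ref{thm:F}]
Let $A(t)$ be the averaging matrix of the profile on $F$. Fix a coordinate, and choose $R$ so that this coordinate of every opinion stays in $[-R,R]$. Let $z_i(t)$ be this coordinate of $x_i(t)$ for $i\in F$, and put
$$r_t=2Rm\sum_{s\geq t}\max_{i\in F,\,k\in[m]}\beta_i^k(s)<\infty.$$
By~\eqref{follower}, $x_i(t+1)=\bar x_i^F(t)+\sum_k\beta_i^k(t)\big(\bar x_i^{L_k}(t)-\bar x_i^F(t)\big)$, so
$$z(t+1)\leq A(t)z(t)+(r_t-r_{t+1})\one.$$
As $A(t)\one=\one$, the vectors $u(t)=z(t)+(R+r_t)\one\geq0$ satisfy $u(t+1)\leq A(t)u(t)$. Lemma~\ref{lem:length} and the monotonicity of $r_t$ give
$$\sum_{t\geq0}\norm{z(t+1)-z(t)}_\infty\leq\Phi(u(0))+r_0.$$
Sum over the coordinates.
\end{proof}

The stability proofs in~\cite{Li} also describe the components of the profile, and this description follows from convergence. Under Li's hypotheses for either group, $x(t+1)-A(t)x(t)\to0$ in each coordinate. The limit $x^*$ is therefore fixed by every averaging matrix that occurs infinitely often. It is then constant on each component of the corresponding graph, because a vertex where $x^*$ is largest in its component shares that value with all its neighbors. Eventually only such graphs occur, so the opinion diameters of the components tend to $0$. Finally, when the social graph is eventually constant, an edge that occurs infinitely often has length tending to $0$ and so is present at all large times. The profile is then eventually constant, and its components no longer interact.

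\begin{thebibliography}{99}
\bibitem{BM} S.~Bolouki and R.~P. Malham\'e, Linear consensus algorithms based on balanced asymmetric chains, arXiv:1204.6093.

\bibitem{Ch11} B.~Chazelle, The total $s$-energy of a multiagent system, \emph{SIAM J. Control Optim.} 49 (2011), 1680--1706.

\bibitem{Ch18} B.~Chazelle, A sharp bound on the $s$-energy and its applications to averaging systems, arXiv:1802.01207.

\bibitem{ET} S.~R. Etesami and B.~Touri, Heterogeneous Hegselmann-Krause dynamics need not converge, arXiv:2610.20783.

\bibitem{HK} R.~Hegselmann and U.~Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013), 214--218; extended version, arXiv:1102.2361.

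\bibitem{Li} H.-L. Li, Leader-Follower dynamics, arXiv:2109.10212.

\bibitem{Lorenz} J.~Lorenz, A stabilization theorem for dynamics of continuous opinions, \emph{Physica A} 355 (2005), 217--223.

\bibitem{Lovasz} L.~Lov\'asz, Submodular functions and convexity, in \emph{Mathematical Programming: The State of the Art}, Springer, 1983, 235--257.

\bibitem{Moreau} L.~Moreau, Stability of multiagent systems with time-dependent communication links, \emph{IEEE Trans. Automat. Control} 50 (2005), 169--182.

\bibitem{PCC} A.~V. Proskurnikov, G.~C. Calafiore and M.~Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, arXiv:1910.14465.

\bibitem{TL} B.~Touri and C.~Langbort, On endogenous random consensus and averaging dynamics, arXiv:1401.3217.

\bibitem{Zhao} Y.~Zhao, G.~Kou, Y.~Peng and Y.~Chen, Understanding influence power of opinion leaders in e-commerce networks: an opinion dynamics theory perspective, \emph{Inform. Sci.} 426 (2018), 131--147.
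\end{thebibliography}

\end{document}
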